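# Stability of Extremal Problems in Hilbert Space: An Exact Condition on the λ-Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider minimization problems in a real Hilbert space with finitely many smooth equality constraints whose right-hand side is perturbed. In finite dimensions, a λ-truncation of the constraints that is regular in one direction makes every strict solution stable. In a Hilbert space this fails even for two quadratic constraints. Among the truncations with a regular direction, we determine exactly those that guarantee local stability for all $C^\infty$ remainders and all uniformly continuous objectives with a growth condition on the feasible set. The criterion consists of a compactness condition and a condition on the derivatives of order at most four at the singular zeros of the truncation. The order four cannot be lowered.

*Keywords*: extremal problems with constraints, solution stability, Hilbert space, λ-truncation, upper semicontinuity

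## 1. INTRODUCTION

When the constraints of an extremal problem are perturbed, a solution can be lost in two ways. The feasible points near it may disappear, or better feasible points may appear far from the original feasible set. Arutyunov, Zhukovskiy, and Tsarkov [1] proved an abstract stability lemma in Banach spaces whose assumptions exclude both events. For equality constraints in $\mathbb R^n$ they reduced these assumptions to one: some λ-truncation of the constraints is regular in some direction. This excludes the first event, and compactness excludes the second. We ask which λ-truncations guarantee stability when compactness is absent.

The first event is the subject of higher-order open mapping theorems. These include the theorems on λ-truncations [2, 3], the results of [4–6], and the Agrachev–Sarychev index condition [7, Chapter 20]. Such theorems solve the equations near one fixed point and do not control the second event. At singular points that event is usually excluded by an error bound. Error bounds are known under 2-regularity [8], under second-order conditions on a residual [9], and in the form of square-root metric regularity [10]. These are sufficient conditions of order two. We know of no earlier exact condition on the truncation.

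We study the problem

$$f(x,\sigma)\to\inf,\qquad F(x)=\sigma,\qquad \|x\|\le R, \tag{1}$$

where $x$ lies in a Hilbert space, $F$ is a $C^\infty$ mapping into $\mathbb R^m$, and $F(0)=0$. Section 2 fixes the class of objectives. Section 3 reduces stability to a property of approximate zeros of $F$. In Section 4 we show that four derivatives at a zero decide whether this property survives all small smooth perturbations near that zero (Theorem 1). Section 5 gives the exact criterion for λ-truncations with a regular direction (Theorem 2). For example, the truncation

$$y^2+\sum_k d_k^4-\theta\Big(\sum_k d_k^2\Big)^2,\qquad (s,y,d)\in\mathbb R\times\mathbb R\times\ell_2,\quad 0<\theta<1,$$

guarantees stability if and only if $\theta>1/2$, although its first three derivatives at its singular zeros $(s,0,0)$ do not depend on $\theta$.

## 2. PRELIMINARIES

Let $X$ be a real Hilbert space with unit sphere $S$. We write $B_r(x)$ for a closed ball and put $B_r=B_r(0)$. Smooth means $C^\infty$ in the Fréchet sense, and polynomials are continuous. Symmetric bilinear forms are identified with self-adjoint operators. For $\nu\in\mathbb R^m$ we write $\nu G=\langle\nu,G\rangle$. Multipliers $\nu$ are always unit vectors.

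An objective is *admissible* if the following hold on some ball $B_{R_1}$:

* $f(\cdot,\sigma)\to f:=f(\cdot,0)$ uniformly as $\sigma\to0$;
* $f$ is uniformly continuous;
* $f(x)\ge f(0)+\delta(\|x\|)$ whenever $F(x)=0$, where $\delta$ is nondecreasing and $\delta(r)>0$ for $r>0$.

These conditions give assumptions (3)–(6) of [1]. Put $\Phi(\sigma)=F^{-1}(\sigma)\cap B_R$. Following [1], the solution $x=0$ is *stable in $B_R$* if $\Phi(\sigma)\ne\varnothing$ for small $\sigma$ and

$$\sigma_k\to0,\quad x_k\in\Phi(\sigma_k),\quad f(x_k,\sigma_k)-\inf_{\Phi(\sigma_k)}f(\cdot,\sigma_k)\to0\quad\Longrightarrow\quad x_k\to0 .$$

Let $G$ be a smooth mapping from an open subset of $X$ to $\mathbb R^m$.

**Definition 1.** A bounded sequence $x_k$ is *phantom* for $G$ if $G(x_k)\to0$ and, for some $r>0$, all the balls $B_r(x_k)$ lie in the domain of $G$ and contain no zeros of $G$.

**Definition 2.** A pair $(x,\nu)$ is *$\varepsilon$-semidefinite* for $G$ if $|G(x)|\le\varepsilon$, $\|\nu G'(x)\|\le\varepsilon$, and there is a closed subspace $\Pi$ of codimension at most $m-1$ such that

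$$|G'(x)u|\le\varepsilon\|u\|,\qquad \nu G''(x)[u,u]\ge-\varepsilon\|u\|^2\qquad\forall u\in\Pi .$$

A sequence $x_k$ is *semidefinite* if some pairs $(x_k,\nu_k)$ are $\varepsilon_k$-semidefinite with $\varepsilon_k\to0$. A sequence is *noncompact* if it has no convergent subsequence.

Phantom sequences are noncompact. Semidefiniteness of a sequence is preserved by invertible linear changes of variables in $X$ and $\mathbb R^m$. If the derivatives up to order three are bounded, it is also preserved by changes of $x_k$ and $\nu_k$ that tend to zero. Definition 2 is an approximate form of Arutyunov's second-order conditions [11]. Palais–Smale sequences with second-order information were used in [12].

Call $(h,\nu)$ a *singular pair* if $G(h)=0$ and $\nu G'(h)=0$. For such a pair put $g=\nu G$ and

$$\kappa(h,\nu)=\operatorname{rank}G'(h)+\operatorname{ind}\big(g''(h)|_{\ker G'(h)}\big),$$

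where ind is the negative index of a quadratic form. For $v\in X$ and $z=(u,\tau)\in X\times\mathbb R$ put

$$L_v(z)=G'(h)u+\frac\tau2G''(h)[v,v],$$

$$Q_v(z)=g''(h)[u,u]+\tau g'''(h)[u,v,v]+\frac{\tau^2}{12}g^{(4)}(h)[v,v,v,v].$$

These are the first derivative of the mean of $G$, and the second derivative of the mean of $g$, over the two points $h+u\pm\sqrt\tau\,v$.

**Definition 3.** A singular pair $(h,\nu)$ is *splitting* if for every $\varepsilon>0$ there are an infinite orthonormal sequence $e_k$ and a closed subspace $\Pi\subset X\times\mathbb R$ of codimension at most $m-1$ such that

$$\|g''(h)e_k\|\le\varepsilon,\qquad |g'''(h)[e_k,e_k,e_k]|\le\varepsilon\qquad\forall k, \tag{2}$$

$$|L_v(z)|\le\varepsilon\|z\|,\qquad Q_v(z)\ge-\varepsilon\|z\|^2\qquad\forall z\in\Pi,\quad \forall v=e_k-e_l,\ k\ne l. \tag{3}$$

**Lemma 1.** *Let $(h,\nu)$ be a singular pair, $L=G'(h)$, $B=g''(h)$, and $\kappa=\kappa(h,\nu)$.*

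*(a) For each finite $p\le\kappa$ there is a $p$-dimensional subspace on which $B-KL^*L$ is negative definite for all large $K$.*

*(b) The pair is $\varepsilon$-semidefinite for all $\varepsilon>0$ if and only if $\kappa\le m-1$.*

*(c) If $\kappa\ge m$ or $B$ is Fredholm, the pair is not splitting. If $\kappa\le m-2$ and $B$ is not Fredholm, it is splitting.*

**Proof of Lemma 1.** Let $N$ be the negative spectral subspace of the form $B|_{\ker L}$. Take a $p$-dimensional subspace $V\subset(\ker L)^\perp\oplus N$. Then $B$ is negative definite on $V\cap\ker L$, and compactness of the unit sphere of $V$ gives (a).

If $\kappa\ge m$, take $p=m$. Every subspace of codimension at most $m-1$ contains a unit vector of $V$, so the pair is not $\varepsilon$-semidefinite for small $\varepsilon$. If $\kappa\le m-1$, then $\Pi_0=\ker L\ominus N$ has codimension $\kappa$ and $B\ge0$ on it. This gives (b).

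Taking $\tau=0$ in (3) shows that a splitting pair is $\varepsilon$-semidefinite for all $\varepsilon$, so $\kappa\le m-1$. By Weyl's criterion, orthonormal sequences with arbitrarily small $\sup_k\|Be_k\|$ exist exactly when $B$ is not Fredholm. Given such a sequence, choose in each plane $\operatorname{span}(e_{2k-1},e_{2k})$ a unit vector at which the odd function $g'''(h)[u,u,u]$ vanishes. These vectors satisfy (2). If $\kappa\le m-2$, then (3) holds with $\Pi=\Pi_0\times\{0\}$. This proves Lemma 1.

Thus fourth derivatives matter only when $\kappa=m-1$ and $B$ is not Fredholm. We also need a selection argument of the kind used for spreading models [13].

**Lemma 2.** *Let $e_k$ be orthonormal, let $T_k$ be a bounded sequence of self-adjoint operators, and let $\eta>0$. After passing to a subsequence of the pairs $(e_k,T_k)$,*

$$\sum_{i\ne l}|\langle T_ke_i,e_l\rangle|\le\eta\qquad\forall k .$$

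*In particular, for a bounded sequence $y_k$ one can arrange that $|\langle y_k,e_l\rangle|\le\eta$ for $k\ne l$.*

**Proof of Lemma 2.** We may assume that $T_ke_k\rightharpoonup b$ and $T_ke_i\rightharpoonup b_i$ for each $i$. Choose the terms one at a time and renumber them, so that for all $i,l<k$ the numbers

$$\langle b,e_k\rangle,\quad\langle b_i,e_k\rangle,\quad\langle T_le_i,e_k\rangle,\quad\langle T_ke_i-b_i,e_l\rangle,\quad\langle T_ke_k-b,e_l\rangle$$

are at most $\gamma4^{-k}$ in absolute value. Fix $k$ and let $i<l$. Then $|\langle T_ke_i,e_l\rangle|$ is at most $2\gamma4^{-l}$ if $l\ne k$, and at most $2\gamma4^{-i}$ if $l=k$. The sum is therefore bounded by an absolute constant times $\gamma$. For the last assertion take $T_k=y_k\otimes e_k+e_k\otimes y_k$. This proves Lemma 2.

## 3. STABILITY AND PHANTOM SEQUENCES

The next statement is a local form of [1, Lemma 1]. The absence of phantom sequences replaces the upper semicontinuity of $\Phi$ assumed there.

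**Lemma 3.** *Suppose that $F$ maps every neighborhood of zero onto a neighborhood of zero and has no phantom sequence in some ball $B_{R_0}$. Then, for every admissible objective, the solution $x=0$ is stable in $B_R$ for all sufficiently small $R$.*

**Proof of Lemma 3.** Let $R\le\min(R_0,R_1/2)$, and let $x_k$ be as in the definition of stability. The sets $\Phi(\sigma_k)$ contain points tending to zero, so $\limsup f(x_k)\le f(0)$. No subsequence of $x_k$ is phantom, so there are zeros $\tilde x_k$ of $F$ with $\|x_k-\tilde x_k\|\to0$. By uniform continuity, $\limsup f(\tilde x_k)\le f(0)$. The growth condition gives $\tilde x_k\to0$, and hence $x_k\to0$. This proves Lemma 3.

A regular direction does not exclude phantom sequences.

*Example 1.* On $X=\mathbb R^2\times\ell_2$, with $x=(s,u,z)$, let

$$F(x)=\Big(su,\ \sum_kk^{-1}z_k^2-u^2\Big),\qquad f(x)=\|x\|^4-8s^2\|z\|^2 .$$

The series is the quadratic form of [1, Example 2]. The mapping $F$ vanishes at $(0,1,e_1)$ and its derivative there is onto. If $F(x)=0$, then $s=0$ or $z=0$, so $f(x)=\|x\|^4$ and $f$ is admissible. At the points $(t,0,te_k)$, however, $F=(0,t^2/k)\to0$ and $f=-4t^4$. Hence the solution $x=0$ is unstable in every ball.

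**Lemma 4.** *Let $G$ be smooth on an open set $U$, with bounded derivatives up to order three.*

*(a) For every phantom sequence $y_k$ there is a noncompact semidefinite sequence $x_k$ with $\|x_k-y_k\|\to0$.*

*(b) Let $x_k$ be a bounded noncompact semidefinite sequence with $B_r(x_k)\subset U$. For any $N$ and $\eta>0$ there is a smooth $\Delta$, supported in $\bigcup_k B_r(x_k)$, with every derivative bounded and $\|\Delta\|_{C^N}\le\eta$, such that a subsequence of $x_k$ is phantom for $G+\Delta$.*

**Proof of Lemma 4.** (a) We use Stegall's principle [14]: a lower semicontinuous function bounded below on a closed ball of a Hilbert space attains its minimum after adding a suitable linear functional of arbitrarily small norm. Compare the use of a smooth variational principle in [9].

Let $r\le1$ be as in Definition 1 and put $\eta_k=|G(y_k)|^{1/3}$. Choose $p_k$ with $\|p_k\|\le\eta_k^3$ so that

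$$|G(x)|+\eta_k\|x-y_k\|^2+\langle p_k,x-y_k\rangle$$

attains its minimum on $B_r(y_k)$ at a point $x_k$. Comparison with $y_k$ gives $|G(x_k)|+\eta_k\|x_k-y_k\|^2\le2\eta_k^3$. Hence $\|x_k-y_k\|\to0$, and $x_k$ is an interior point for large $k$.

Put $\nu_k=G(x_k)/|G(x_k)|$. The first-order condition gives $\nu_kG'(x_k)\to0$. The subspace $\Pi_k=\{u:G'(x_k)u\in\mathbb R\nu_k\}$ has codimension at most $m-1$. On it, $|G'(x_k)u|=|\nu_kG'(x_k)u|$, and the second derivative of $|G|$ equals $\nu_kG''(x_k)$. By the second-order condition, the latter is at least $-2\eta_k\|u\|^2$. Thus $x_k$ is semidefinite. It is noncompact because $y_k$ is.

(b) Pass to a subsequence with $\|x_k-x_l\|>2s$ for some $s\in(0,r]$. Fix a small $\beta>0$ and discard the first terms, so that $\varepsilon_k\le\beta$ and $1/k\le\beta$. Shrink the subspaces $\Pi_k$ of Definition 2 to codimension exactly $m-1$.

Compose $G'(x_k)$ with the orthogonal projections onto $\Pi_k^\perp$ and $\nu_k^\perp$. Then increase all $m-1$ singular values of the resulting map $\Pi_k^\perp\to\nu_k^\perp$ by $\beta$. We obtain operators $L_k$ with

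$$\|L_k-G'(x_k)\|\le3\beta,\qquad\nu_kL_k=0,\qquad|L_ku|\ge\beta\operatorname{dist}(u,\Pi_k).$$

Let $\chi$ be a smooth cutoff equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. For $\|u\|\le s$ put

$$\Delta(x_k+u)=\chi(\|u\|^2/s^2)\Big(\frac{\nu_k}k-G(x_k)+(L_k-G'(x_k))u+\beta\|u\|^2\nu_k\Big),$$

and put $\Delta=0$ elsewhere. Then $\|\Delta\|_{C^N}\le C(N,s)\beta$. For small $u$, uniformly in $k$,

$$(G+\Delta)(x_k+u)=\frac{\nu_k}k+L_ku+\frac12G''(x_k)[u,u]+\beta\|u\|^2\nu_k+O(\|u\|^3).$$

If the component orthogonal to $\nu_k$ vanishes, then $\operatorname{dist}(u,\Pi_k)=O(\|u\|^2)$. The component along $\nu_k$ is then at least $1/k+\frac\beta2\|u\|^2-O(\|u\|^3)$. This is positive in a ball whose radius does not depend on $k$. This proves Lemma 4.

## 4. SPLITTING OF A SINGULAR ZERO

In this section $G$ is smooth on an open ball $U$ centered at $h$, with bounded derivatives up to order four. We show that Definition 3 describes exactly when a small perturbation can create a noncompact semidefinite sequence near $h$.

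**Lemma 5.** *Let smooth mappings $G_j$ converge to $G$ in $C^4(U)$. Suppose that each $G_j$ has a noncompact semidefinite sequence in $B_{s_j}(h)$, where $s_j\to0$. Then some pair $(h,\nu)$ is splitting for $G$.*

**Proof of Lemma 5.** *Step 1: normalization.* Fix $j$. After passing to a subsequence, the multipliers converge to some $\nu_j$, the points $x_k$ converge weakly to some $c$, and $\|x_k-c\|\to\rho>0$. By the Gram–Schmidt process, a further subsequence differs from $c+\rho e_k$, with $e_k$ orthonormal, by terms tending to zero. We may therefore assume that

$$x_k=c+\rho e_k\quad\text{and every pair }(x_k,\nu_j)\text{ is }\rho^4\text{-semidefinite for }G_j ,$$

with subspaces $\Pi_k$. Here $c$, $\rho$, and $e_k$ depend on $j$, and $\rho\le2s_j$. We may also assume that $\nu_j\to\nu$. Below, $o(1)$ and $O(\cdot)$ refer to $j\to\infty$ and are uniform in $k\ne l$.

The pair $(h,\nu)$ is $\varepsilon$-semidefinite for $G$ for every $\varepsilon$. Hence it is singular and $\kappa\le m-1$. Put $g_j=\nu_jG_j$, $L=G'(h)$, $B=g''(h)$, and $v=e_k-e_l$. Comparing $G_j$ and $g_j'$ at $x_k$ and $x_l$ gives $Lv=o(1)$ and $Bv=o(1)$. Letting $l\to\infty$ and using $e_l\rightharpoonup0$, we get

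$$Le_k=o(1),\qquad Be_k=o(1). \tag{4}$$

So $B$ is not Fredholm. By Lemma 1(c), only the case $\kappa=m-1$ remains.

*Step 2: the subspace $\Pi$.* Fix a large $K$ and put $C=B-KL^*L$. By Lemma 1(a), there are $\mu>0$ and a subspace $V$ of dimension $m-1$ with $C[w,w]\le-2\mu\|w\|^2$ on $V$. Put

$$C_k=g_j''(x_k)-KG_j'(x_k)^*G_j'(x_k)=C+o(1).$$

For large $j$ we have $C_k\le-\mu$ on $V$ and $C_k\ge-2\rho^4$ on $\Pi_k$. Hence $X=V\oplus\Pi_k$. Given $\xi\in X$, choose $w\in V$ with $\xi+w\in\Pi_k$ and expand $C_k[\xi+w,\xi+w]$. This gives

$$C_k[\xi,\xi]\ge-4\rho^4\|\xi\|^2-\frac2\mu\big\|C_k[\xi,\cdot]|_V\big\|^2 . \tag{5}$$

Since $V$ is finite-dimensional, Lemma 2 lets us pass to a subsequence for which there is a linear functional $a$ on $V$ with

$$C_k[e_k,\cdot]|_V=\rho a+O(\rho^2),\qquad C_k[e_l,\cdot]|_V=O(\rho^2)\quad(k\ne l). \tag{6}$$

Then $(C_k-C_l)[v,\cdot]|_V=2\rho a+O(\rho^2)$. Since $\|C_k-C_l\|=O(\rho)$, the functional $a$ is bounded independently of $j$. Define

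$$\Pi=\{(u,\tau):\ C[u,w]+\tau a(w)=0\ \ \forall w\in V\}.$$

This subspace has codimension $m-1$.

*Step 3: averaging over two points.* Let $z=(u,\tau)\in\Pi$ be a unit vector. Put $\xi_k=u+\tau v/\rho$ and $\xi_l=u-\tau v/\rho$. By (6), $C_k[\xi_k,\cdot]|_V=o(1)$, and likewise for $l$. So (5) gives

$$C_k[\xi_k,\xi_k]\ge-o(1),\qquad C_l[\xi_l,\xi_l]\ge-o(1). \tag{7}$$

Let $\bar x$ be the midpoint of $x_k$ and $x_l$. From $G_j(x_k)-G_j(x_l)=\rho G_j'(\bar x)v+O(\rho^3)$ we get $G_j'(\bar x)v=O(\rho^2)$. Expanding $G_j'$ at $\bar x$, we find that both $G_j'(x_k)\xi_k$ and $G_j'(x_l)\xi_l$ equal $L_v(z)+o(1)$.

Put $\varphi(s)=g_j(x_l+sv)$. The mean of $g_j''(x_k)[\xi_k,\xi_k]$ and $g_j''(x_l)[\xi_l,\xi_l]$ is

$$B[u,u]+\frac\tau\rho\big(g_j''(x_k)-g_j''(x_l)\big)[u,v]+\tau^2\,\frac{\varphi''(0)+\varphi''(\rho)}{2\rho^2}+o(1).$$

The second term is $\tau g'''(h)[u,v,v]+o(1)$. By the trapezoid formula, for some $s\in(0,\rho)$,

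$$\frac{\varphi''(0)+\varphi''(\rho)}{2\rho^2}=\frac{\varphi'(\rho)-\varphi'(0)}{\rho^3}+\frac{\varphi^{(4)}(s)}{12}=\frac1{12}g^{(4)}(h)[v,v,v,v]+o(1).$$

Thus the mean is $Q_v(z)+o(1)$, and (7) yields

$$\widehat C_v(z):=Q_v(z)-K|L_v(z)|^2\ge-o(1)\|z\|^2\qquad\forall z\in\Pi. \tag{8}$$

*Step 4: the cubic term.* The subspace $\Pi$ contains a vector $(u_0,1)$ with $u_0\in V$, and $u_0$ is bounded because $a$ is. By (4), the vector $(e_k,0)$ lies within $o(1)$ of $\Pi$, and $\widehat C_v(e_k,0)=o(1)$. Apply the Cauchy–Schwarz inequality to the nonnegative form $\widehat C_v+o(1)\|\cdot\|^2$ on $\Pi$. It shows that the bilinear form of $\widehat C_v$ is $o(1)$ on the vectors $(e_k,0)$ and $(u_0,1)$. By (4), this means that $g'''(h)[e_k,v,v]=o(1)$.

By Lemma 2 we may assume that $|g'''(h)[e_k,e_k,e_l]|\le\rho$ for $k\ne l$. Then $g'''(h)[e_k,e_k,e_k]=o(1)$. Together with (4), this gives (2) for large $j$.

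Finally, $Q_v(z)\le M\|z\|^2$ with $M$ depending only on $G$. By (8), on unit vectors of $\Pi$ we have $Q_v\ge-o(1)$ and $|L_v|^2\le(M+o(1))/K$. Choosing first $K$ and then $j$ large gives (3). This proves Lemma 5.

**Lemma 6.** *Let $(h,\nu)$ be splitting for $G$. For every $\eta>0$ there is a polynomial mapping $\Delta$ of degree at most four, with $\|\Delta\|_{C^4(U)}\le\eta$, such that $G+\Delta$ has a noncompact semidefinite sequence in $B_\eta(h)$.*

**Proof of Lemma 6.** Let $h=0$ and write $G=(A,g)$, where $A$ is the component in $\nu^\perp$. If $m=1$, this component is absent. Take $e_k$ and $\Pi$ from Definition 3 for a small $\varepsilon$. We change $G$ several times by polynomials with coefficients $O(\varepsilon)$ and keep the same notation. Throughout, $v=e_k-e_l$ with $k\ne l$.

*Step 1: making the conditions exact.* Pass to a subsequence with $A''(0)[e_k,e_k]\to w$. By (3), the operator $(u,\tau)\mapsto A'(0)u+\tau w$ has norm at most $\varepsilon$ on $\Pi$. Shrink $\Pi$ to codimension $m-1$. As in Lemma 4(b), this operator is within $2\varepsilon$ of a surjection onto $\nu^\perp$ with kernel $\Pi$.

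Perturb that surjection slightly to an operator $(u,\tau)\mapsto L_1u+\tau w_1$ with $L_1$ surjective. Kernels of surjections depend continuously on the operator, so we can keep $Q_v\ge-2\varepsilon\|z\|^2$ on the new kernel.

Let $E$ be the closed span of the $e_k$ and $\pi$ the orthogonal projection onto it. Using Lemma 2, thin out the sequence so that $\|L_1\pi\|$ and $\sup_v|\frac12A''(0)[v,v]-w|$ are as small as we wish, and

$$\|g''(0)\pi\|\le2\varepsilon,\qquad|g'''(0)[d,d,d]|\le2\varepsilon\|d\|^3\quad\forall d\in E. \tag{9}$$

For the first bound, use (2) and $T_k=g''(0)^2$. For the second, use $T_k=g'''(0)[e_k,\cdot,\cdot]$ with tolerance $\varepsilon/4$, and expand the cubic form at a unit vector $d=\sum d_ke_k$. Terms with three equal indices contribute at most $\varepsilon$, and terms with exactly two contribute at most $3\varepsilon/4$. The rest contribute at most $\varepsilon/4$, since $3|d_id_kd_l|\le|d_i|^3+|d_k|^3+|d_l|^3$.

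Replace the linear part of $A$ by $L_1(I-\pi)$ and add $\frac12(w_1-w)\|x\|^2$ to $A$. Then $Q_v\ge-3\varepsilon\|z\|^2$ on

$$\Pi_v=\Big\{(u,\tau):\ A'(0)u+\frac\tau2A''(0)[v,v]=0\Big\}.$$

Next, replace the quadratic part of $g$ by its composition with $I-\pi$, and subtract $\frac16g'''(0)[\pi x,\pi x,\pi x]$. By (9), this changes $Q_v$ by $O(\varepsilon)\|z\|^2$. Finally, add $M\varepsilon(\|x-\pi x\|^2+\|x\|^4)$ to $g$, with a large constant $M$ independent of $\varepsilon$. This adds $M\varepsilon(2\|u-\pi u\|^2+8\tau^2)$ to $Q_v$.

Now $A'(0)$ is onto, $g'(0)=0$, the operators $A'(0)$ and $g''(0)$ vanish on $E$, the cubic part of $g$ vanishes on $E$, and

$$Q_v(u,\tau)\ge\varepsilon(\|u\|^2+\tau^2)\qquad\text{for }(u,\tau)\in\Pi_v,\ u\perp E. \tag{10}$$

*Step 2: reduction to $E$.* Near zero, the set $\{A=0\}$ is a manifold parametrized by $d=\pi x\in E$ and $u\in\ker A'(0)\cap E^\perp$. By (10) with $\tau=0$, the function $g$ on it is strongly convex in $u$. By the implicit function theorem, its minimizer for fixed small $d$ has the form $d+y(d)$, with $y(d)\perp E$ smooth.

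Since $A'(0)$ and $g''(0)$ vanish on $E$, we have $y(d)=y_2(d)+O(\|d\|^3)$ with $y_2$ quadratic. The equation $A=0$ gives $A'(0)y_2(d)+\frac12A''(0)[d,d]=0$. By Taylor's formula,

$$\psi(d):=g(d+y(d))=q(d)+O(\|d\|^5),\qquad q(d)=\tfrac12Q_d(y_2(d),1).$$

Here $q$ is a quartic form, and (10) gives $q(e_k-e_l)\ge\varepsilon/2$.

*Step 3: a symmetric model.* Let $\gamma>0$ be small compared with $\varepsilon$. Apply Lemma 2 to the Hessians $q''(e_k)$ to make their off-diagonal parts small. Make their $(k,k)$ entries nearly equal by passing to a subsequence. The $(l,l)$ entry of $q''(e_k)$ is symmetric in $k$ and $l$, so Ramsey's theorem makes these entries nearly equal for all $k\ne l$.

We obtain a subsequence with closed span $E'$, and reals $a,b$, such that on $E'$ the Hessians of $q$ and of

$$q_0(d)=a\sum_kd_k^4+b\|d\|^4$$

differ by at most $\gamma$ at every $e_k$. By Euler's identity, the values and gradients at $e_k$ differ by $O(\gamma)$. The number $q(e_k-e_l)$ is a fixed linear combination of entries of $q''(e_k)$ and $q''(e_l)$. Therefore

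$$2a+4b=q_0(e_k-e_l)\ge\varepsilon/2-O(\gamma). \tag{11}$$

The constants in $O(\gamma)$ are absolute.

Let $\pi'$ be the projection onto $E'$. Add $\varepsilon\|(\pi-\pi')x\|^2$ to $g$ and repeat Step 2 with $E'$. Since $\psi'(d)=O(\|d\|^3)$, the extra minimization changes $\psi|_{E'}$ only by $O(\|d\|^6)$. So we may assume that $E'=E$.

*Step 4: infinitely many minima.* Put

$$W(d)=a\sum_kd_k^2(d_k-1)^2+b(\|d\|^2-1)^2+\frac{2b}3\Big(3\|d\|^2-2\sum_kd_k^3-1\Big).$$

Then $W-q_0$ has degree at most three, and direct calculation gives

$$W(e_k)=0,\qquad W'(e_k)=0,\qquad W''(e_k)=(2a+4b)I .$$

Let $\Theta(d)=\rho^{-4}\psi(\rho d)-q_0(d)$. For small $\rho>0$, the quantities $t_k=\Theta(e_k)$, $n_k=\Theta'(e_k)$, and $\Theta''(e_k)$ are $O(\gamma)$. The cubic polynomial

$$J(d)=\sum_kd_k^2\big(t_k+\langle n_k-2t_ke_k,\,d-e_k\rangle\big)$$

has coefficients $O(\gamma)$, and it has the same value and gradient as $\Theta$ at each $e_k$. By (11), if $\gamma$ is small enough, every $e_k$ is a local minimizer of $W+\Theta-J$ with value zero.

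Add $\rho^4(W-q_0-J)(\pi x/\rho)$ to $g$. This polynomial has degree at most three, so its coefficients tend to zero with $\rho$. It does not change $y(d)$, and it turns $\psi$ into $\rho^4(W+\Theta-J)(d/\rho)$. Hence the points $x_k=\rho e_k+y(\rho e_k)$ are zeros of $G$ and local minimizers of $g$ on $\{A=0\}$.

The operators $A'(x_k)$ are onto. The first- and second-order Lagrange conditions give $\nu_k$ with $\nu_kG'(x_k)=0$ and $\nu_kG''(x_k)\ge0$ on $\ker A'(x_k)$. This subspace has codimension $m-1$, and $G'(x_k)$ vanishes on it. Thus $x_k$ is semidefinite. It is noncompact because $\|x_k-x_l\|\ge\rho$. Taking $\varepsilon$ and then $\rho$ small proves Lemma 6.

**Theorem 1.** *Let $G$ be as above, with $G(h)=0$.*

*(a) If no pair $(h,\nu)$ is splitting, there is $r>0$ such that no smooth $\widetilde G$ with $\|\widetilde G-G\|_{C^4(U)}\le r$ has a phantom sequence in $B_r(h)$.*

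*(b) If some pair $(h,\nu)$ is splitting, then for any $N$, $\eta>0$, and $B_r(h)\subset U$ there is a smooth $\Delta$, supported in $B_r(h)$, with every derivative bounded and $\|\Delta\|_{C^N}\le\eta$, such that $G+\Delta$ has a phantom sequence in $B_r(h)$.*

**Proof of Theorem 1.** If (a) fails for every $r=1/j$, then Lemmas 4(a) and 5 produce a splitting pair. For (b), multiply the polynomial from Lemma 6 by a fixed cutoff that equals $1$ on $B_{r/2}(h)$ and is supported in $B_r(h)$. The degree is at most four, so the product can be made arbitrarily small in $C^N$. Now apply Lemma 4(b). This proves Theorem 1.

## 5. INFINITE-DIMENSIONAL PROBLEMS AND λ-TRUNCATIONS

Fix an orthogonal decomposition $X=X_1\oplus\dots\oplus X_n$ and positive weights $\lambda=(\lambda_1,\dots,\lambda_n)$ and $\alpha=(\alpha_1,\dots,\alpha_m)$. For $t>0$ put

$$D_tx=\sum_it^{\lambda_i}x_i,\qquad t^\alpha=\operatorname{diag}(t^{\alpha_1},\dots,t^{\alpha_m}),\qquad F_t(x)=t^{-\alpha}F(D_tx).$$

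A polynomial mapping $P:X\to\mathbb R^m$ is *λ-homogeneous* if $P_t=P$ for all $t$. It is *regular in the direction* $h_0$ if $P(h_0)=0$ and $P'(h_0)$ is onto.

**Definition 4.** A λ-homogeneous $P$ is a *λ-truncation* of a mapping $F$, smooth near zero, if $F_t\to P$ pointwise as $t\to0$.

For smooth $F$, one-dimensional blocks, and nonzero components $P_i$, this agrees with the definition in [1, 2]. The convergence automatically holds in $C^4$ on bounded sets. Indeed, expand $F$ to an order $N\ge4$ with $N\min\lambda_i>\max\alpha_i$. The rescaled Taylor remainder tends to zero in $C^4$. The Taylor polynomial of $F_i$ is a finite sum of λ-homogeneous parts, and pointwise convergence forces the parts of weight below $\alpha_i$ to vanish.

**Theorem 2.** *Let $P$ be λ-homogeneous and regular in some direction. Consider the conditions:*

*(A) every semidefinite sequence of $P$ on the sphere $S$ has a convergent subsequence;*

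*(B) $P$ has no splitting pair $(h,\nu)$ with $h\in S$.*

*If both hold, then for every smooth $F$ with λ-truncation $P$ and every admissible objective, the solution $x=0$ of (1) is stable in $B_R$ for all sufficiently small $R$.*

*If either fails, there are a smooth $F$ with the same Taylor series at zero as $P$, and a smooth admissible objective independent of $\sigma$, such that $x=0$ is unstable in $B_R$ for every $R>0$.*

**Proof of Theorem 2.** *Sufficiency.* We check the assumptions of Lemma 3. Let $h_0$ be a regular direction. Since $F_t\to P$ in $C^1$, the inverse function theorem on a suitable $m$-dimensional plane through $h_0$ shows that $F_t(B_1(h_0))$ is a neighborhood of zero for all small $t$. Hence $F$ maps neighborhoods of zero onto neighborhoods of zero, as in [2].

Suppose that $F$ has a phantom sequence in $B_{1/j}$ for every $j$. By Lemma 4(a), it has a noncompact semidefinite sequence in $B_{2/j}$. This sequence stays away from zero. Write its terms as $D_{\tau_k}x_k$ with $x_k\in S$, and pass to a subsequence with $\tau_k\to t_j>0$. Then $x_k$ is a noncompact semidefinite sequence for $G_j=F_{t_j}$. Since $t_j\to0$, we have $G_j\to P$ in $C^4(B_3)$.

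Thin out the $j$th sequence so that

$$x_k\rightharpoonup c_j,\qquad\|x_k-c_j\|\to\rho_j>0,\qquad\|x_k-c_j\|\le2\rho_j,$$

and so that all its terms are $\varepsilon_j$-semidefinite for $P$ with suitable multipliers, where $\varepsilon_j\to0$. Any choice of one term for each $j$ is then a semidefinite sequence of $P$ on $S$.

For every fixed point $x$ we have $\liminf_k\|x_k-x\|\ge\rho_j$. If $\rho_j\ge\rho>0$ for infinitely many $j$, we could therefore choose terms inductively at mutual distances at least $\rho/2$. This contradicts (A), so $\rho_j\to0$. By (A) again, the first terms converge to some $h\in S$ along a subsequence of indices $j$. The corresponding sequences lie in balls shrinking to $h$. Lemma 5 now gives a splitting pair $(h,\nu)$, contrary to (B). So Lemma 3 applies.

*Necessity.* We place perturbations in disjoint regions accumulating at zero, a device from the theory of sufficiency of jets [15]. Let $\Omega=\{1/2<\|x\|<2\}$. Use Lemma 4(b) if (A) fails, and Theorem 1(b) if (B) fails, in both cases with $r=1/4$. We obtain perturbations $\Delta$ supported in $\Omega$, with every derivative bounded and arbitrarily small in any $C^N$, such that $P+\Delta$ has a phantom sequence in $\{3/4\le\|x\|\le5/4\}$.

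Choose $t_j\downarrow0$ and $r_j\downarrow0$ with $D_{t_j}\Omega\subset\{r_{j+1}<\|x\|<r_j\}$. Choose such perturbations $\Delta_j$ so small that the $j$th term of the series

$$F(x)=P(x)+\sum_jt_j^{\alpha}\Delta_j(D_{1/t_j}x)$$

has $C^j$ norm at most $2^{-j}$. The series converges in every $C^N$, and each term vanishes near zero. So $F$ is smooth and has the same Taylor series at zero as $P$. In particular, $P$ is its λ-truncation.

In the $j$th shell, $F$ has a phantom sequence $z_{jk}$, $k=1,2,\dots$. After thinning, its terms are the centers of disjoint balls of a common radius that lie in the shell and contain no zeros of $F$. Let $b_j\ge0$ be the sum of translates of one smooth bump, supported in these balls, with $b_j(z_{jk})=1$.

Choose $\beta_j>0$ with $\|\beta_jb_j\|_{C^j}\le2^{-j}$. Choose a smooth nondecreasing function $\omega$ with $\omega(0)=0$, $\omega>0$ on $(0,\infty)$, and $\omega(r_j^2)\le\beta_j/2$ for all $j$. Put

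$$f(x)=\omega(\|x\|^2)-\sum_j\beta_jb_j(x).$$

This function is smooth and Lipschitz on bounded sets. It equals $\omega(\|x\|^2)$ on $F^{-1}(0)$, so it is admissible.

Given $R>0$, take $j$ with $r_j\le R$. Then $\sigma_k=F(z_{jk})\to0$, while $\inf_{\Phi(\sigma_k)}f\le-\beta_j/2$. Since $f$ is continuous and $f(0)=0$, approximate minimizers cannot tend to zero. This proves Theorem 2.

*Remark 1.* If $R$ is fixed first, the objective $\|x\|^2-2r_j^2b_j(x)$ with $r_j\le R$ gives instability together with quadratic growth on the feasible set. The destabilizing remainder is $C^\infty$ and flat at zero. We do not claim that the criterion is necessary when only analytic remainders are allowed.

*Remark 2.* If $\dim X<\infty$, conditions (A) and (B) always hold, and we recover the local smooth case of [1, Theorem 1]. For quadratic $P$ they hold if each operator $\nu P''$ is Fredholm or has index at least $m$. Indeed, any limit $\nu$ of multipliers of a semidefinite sequence on $S$ satisfies $\operatorname{ind}\nu P''\le m-1$, and $\nu P''x_k\to0$ along a subsequence. The Fredholm property then gives (A), and Lemma 1(c) gives (B).

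A λ-truncation of the restriction of $F$ to a finite-dimensional subspace is also a λ-truncation of $F$ on $X$, once the orthogonal complement is given a weight above $\max\alpha_i$. The next statement shows when such a truncation is enough.

**Corollary 1.** *Let $P$ be λ-homogeneous, regular in some direction, and independent of an infinite-dimensional block $X_n$. Then (A) and (B) hold together if and only if $\kappa(0,\nu)\ge m$ for every singular pair $(0,\nu)$ of $P$.*

**Proof of Corollary 1.** Suppose that $\kappa(0,\nu)\le m-1$ for some singular pair. By Lemma 1(b), any orthonormal sequence in $X_n$ is semidefinite, so (A) fails.

Conversely, if (A) or (B) fails, then $P$ has a semidefinite sequence $x_k$ on $S$, possibly a constant one. For each $t$ the sequence $D_tx_k$ is also semidefinite. A diagonal choice gives a semidefinite sequence tending to zero. By Lemma 1(b), $\kappa(0,\nu)\le m-1$ for some singular pair. This proves Corollary 1.

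The inequality in Corollary 1 is the Agrachev–Sarychev index condition [7] for $P$. So, in an infinite-dimensional space, a truncation in finitely many variables guarantees stability only if its terms of degree at most two satisfy that condition. The mapping $(x_1^2+x_2^3,\ x_2^2+x_3^3)$ of [1, Example 11] does not, since $\kappa=0$ for $\nu=(1,0)$.

The last example shows that (B) does not follow from (A) and that the fourth derivative is needed.

*Example 2.* Let $X=\mathbb R\times\mathbb R\times\ell_2$, $\lambda=(1,2,1)$, $m=1$, $\alpha=4$, and $0<\theta<1$. Put

$$P(s,y,d)=y^2+q(d),\qquad q(d)=\sum_kd_k^4-\theta\|d\|^4 .$$

The form $q$ takes negative values, so $P$ has zeros with $y\ne0$. These are regular directions.

Condition (A) holds whenever $1/\theta$ is not an integer. Indeed, suppose that $q'(d)\to0$ along a sequence of unit vectors, that is, $\sum_kd_k^2(d_k^2-\theta)^2\to0$. The coordinates with $d_k^2\le\theta/2$ then have total mass tending to zero. The remaining coordinates number at most $2/\theta$, and their squares tend to $\theta$. Hence $1/\theta$ is an integer. For other $\theta$, a sequence on $S$ with $P'\to0$ therefore has $y\to0$ and $d\to0$. So (A) holds, and the only singular zeros on $S$ are $h=(\pm1,0,0)$.

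Since $m=1$, we have $\Pi=X\times\mathbb R$ in Definition 3. The pair $(h,-1)$ is not splitting, because $-P''(h)$ has a negative direction. For $\nu=1$ we have $P'''(h)=0$ and

$$L_v(u,\tau)=\tau v_y^2,\qquad Q_v(u,\tau)=2u_y^2+2\tau^2q(v_d),$$

where the subscripts denote components. The standard basis of $\ell_2$ gives $q(e_k-e_l)=2-4\theta$. So $(h,1)$ is splitting for $\theta\le1/2$.

Now take any orthonormal sequence in $X$. It is weakly null, so its $d$-components tend to zero coordinatewise and their norms tend to one. Letting first $l\to\infty$ and then $k\to\infty$ gives $\inf_{k\ne l}q(v_d)\le2-4\theta$. So $(h,1)$ is not splitting for $\theta>1/2$.

By Theorem 2, $P$ guarantees stability if and only if $\theta>1/2$. For $1/3<\theta<1/2$, condition (A) holds and (B) fails. The derivatives of $P$ at $h$ of order at most three are the same for all $\theta$. Hence neither Theorem 1 nor condition (B) can be expressed through three derivatives.
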